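# Variational inequalities without weak compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much reflexivity is forced by the solvability of monotone variational inequalities. If a real Banach space $X$ admits a bounded linear monotone operator onto $X^*$, or more generally a monotone bi-Lipschitz mapping from an open subset of $X^*$ into $X$, then $X^{**}/X$ is isomorphic to a Hilbert space. Every Hilbert space occurs in this way. In particular, there are nonreflexive spaces carrying a bounded linear monotone operator whose variational inequality has exactly one solution for every nonempty, closed, bounded, convex set and every right-hand side. We characterize the continuous monotone mappings for which all these problems are solvable. We also prove that every bounded linear monotone operator from a dual space into its predual factors through a space $E$ with $E^{**}/E$ isomorphic to a Hilbert space.

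**Key words:** variational inequalities, monotone operators, nonreflexive Banach spaces, self-duality

## 1. Introduction

Let $X$ be a real Banach space, regarded as a subspace of $X^{**}$. We write $\langle\cdot,\cdot\rangle$ for all duality pairings, in either order. Linear operators are assumed to be bounded unless the contrary is stated. A mapping $A:X\to X^*$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$, and mappings from subsets of $X^*$ into $X$ are called monotone under the same condition. Given a convex set $K\subset X$ and $f\in X^*$, we consider the problem

$$\begin{cases}\text{Find }x_0\in K\text{ such that}\\ \langle Ax_0-f,\,x-x_0\rangle\ge0,\quad\forall x\in K.\end{cases}\tag{VI}$$

The classical existence theory for continuous monotone mappings applies to weakly compact sets $K$. It therefore covers all closed, bounded, convex sets only when $X$ is reflexive. To treat nonreflexive spaces, Domokos and Kolumbán proposed working with mappings from a dual space into its predual. We will use the following special case of their results.

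**THEOREM 1.1.** [8] *Let $K\subset X^*$ be nonempty, convex and weak\* compact, and let $T:K\to X$ be monotone and norm continuous. Then there is $u_0\in K$ with $\langle u-u_0,Tu_0\rangle\ge0$ for all $u\in K$.*

Compactness is still a hypothesis here. We want to know whether the operator alone can replace it, and how far the setting $T:X^*\to X$ really leads beyond reflexive spaces.

**DEFINITION 1.1.** A mapping $A:X\to X^*$ is called *universally solvable* if (VI) has a solution for every nonempty, closed, bounded, convex $K\subset X$ and every $f\in X^*$.

**REMARK 1.1.** Several known results connect this property with reflexivity.

- By James's theorem [12], $A=0$ is universally solvable only if $X$ is reflexive. The same holds for gradients of continuous convex functions, by theorems of Orihuela and Ruiz Galán [16] and Saint Raymond [18].
- If $A$ is linear and (VI) is uniquely solvable for all $f$ and all nonempty closed convex sets, bounded or not, then $X$ is isomorphic to a Hilbert space (Yannakakis [20]).
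- Surjective linear monotone operators, possibly unbounded, were studied by Bauschke and Simons [3]. For the related class of ultramaximally monotone operators, Yao [21] gave additional conditions under which a bounded linear member of the class forces reflexivity.

We show that a universally solvable linear monotone operator does not force reflexivity, even when it is an isomorphism onto $X^*$. Our main result identifies what such an isomorphism does force:

*Up to isomorphism, the quotients $X^{**}/X$ of the Banach spaces that admit a linear monotone operator onto their dual are exactly the Hilbert spaces.*

No symmetry or coercivity of the operator is assumed.

In section 2 we characterize the universally solvable mappings among the continuous monotone ones (Theorem 2.1). For linear operators the condition is the positive definiteness of a quadratic form on $X^{**}/X$ that depends only on the skew part of the operator (Theorem 2.2).

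In section 3 we prove that $X^{**}/X$ is isomorphic to a Hilbert space, first for surjective linear monotone operators (Theorem 3.1) and then, using Theorem 1.1, for monotone bi-Lipschitz mappings (Theorem 3.4). We also obtain a factorization theorem for all linear monotone operators $T:X^*\to X$ (Theorem 3.2).

In section 4 we realize every Hilbert space as such a quotient (Theorem 4.1). If surjectivity is dropped and only universal solvability is required, every separable Banach space occurs (Theorem 4.2).

## 2. Solvability of (VI)

**DEFINITION 2.1.** (see [3, 21]) A pair $(z,v)\in X^{**}\times X^*$ is *related* to $A:X\to X^*$ if
$$\langle z-y,\,v-Ay\rangle\ge0,\quad\forall y\in X.\tag{2.1}$$
A continuous monotone mapping $A$ is *ultramaximally monotone* if every related pair satisfies $z\in X$.

If $z\in X$ in (2.1) and $A$ is continuous, then $v=Az$. To see this, put $y=z-tx$ and let $t\downarrow0$.

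**LEMMA 2.1.** *Let $A:X\to X^*$ be continuous and let $(z,v)$ be related to $A$, with $z\notin X$. Then for every $f\in X^*\setminus\{v\}$ there is a nonempty, closed, bounded, convex set $K$ for which (VI) has no solution.*

*Proof.* Put $g=f-v$, choose $e\in X$ with $\langle g,e\rangle=2$, and let $C=2/\operatorname{dist}(z,X)$. We construct $u_n\in X^*$ and $x_n\in X$ by the alternating induction familiar from [12].

Let $Y_n=\operatorname{span}\{e,x_1,\dots,x_{n-1}\}$. The norm of $z$ on the annihilator of $Y_n$ is $\operatorname{dist}(z,Y_n)$. Hence there is $u_n$ with
$$u_n|_{Y_n}=0,\qquad\langle z,u_n\rangle=1,\qquad\|u_n\|\le C.$$
Let $(w_{n,k})_k$ be dense in the separable set $\{f,g,u_n\}\cup A(Y_n)$. By Goldstine's theorem, choose $x_n$ with $\|x_n\|\le\|z\|$ and $|\langle z-x_n,w_{i,k}\rangle|<1/n$ for $i,k\le n$.

Let $Y$ be the closure of $\bigcup_nY_n$. Then $\langle u_k,x\rangle\to0$ for every $x\in Y$. By the continuity of $A$,
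$$\langle w,x_n\rangle\to\langle z,w\rangle,\quad\forall w\in\{f,g,u_1,u_2,\dots\}\cup A(Y).\tag{2.2}$$
Define
$$\theta(x)=\frac1{C\|e\|}\sum_{k\ge1}2^{-k}\max\{0,\,1-\langle u_k,x\rangle\}.$$
This function is convex, Lipschitz with constant $1/\|e\|$, and strictly positive on $Y$. By (2.2), $t_n=\theta(x_n)+|\langle z-x_n,g\rangle|$ tends to $0$. The points $y_n=x_n-t_ne$ therefore also satisfy (2.2), and
$$\langle g,y_n\rangle+\theta(y_n)\le\langle g,x_n\rangle+\theta(x_n)-t_n\le\langle z,g\rangle.$$
So they belong to the closed, bounded, convex set
$$K=\{x\in Y:\ \|x\|\le\sup_n\|y_n\|,\ \ \langle g,x\rangle+\theta(x)\le\langle z,g\rangle\}.$$

Suppose that $x\in K$ solves (VI). Testing with $y_n$ and passing to the limit gives $\langle z-x,Ax-f\rangle\ge0$. Hence
$$\langle z-x,Ax-v\rangle\ge\langle z-x,g\rangle\ge\theta(x)>0,$$
which contradicts (2.1). ∎

**THEOREM 2.1.** *For a continuous monotone mapping $A:X\to X^*$ the following are equivalent:*

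(i) *$A$ is universally solvable.*

(ii) *$A$ is ultramaximally monotone.*

(iii) *$A+\partial\gamma$ is onto $X^*$ for every proper, convex, lower semicontinuous $\gamma:X\to\mathbb R\cup\{+\infty\}$ with $\gamma(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

*Proof.* Lemma 2.1 gives (i) ⇒ (ii). Taking for $\gamma$ the indicator function of $K$ gives (iii) ⇒ (i).

For (ii) ⇒ (iii) we follow the duality method of Simons and Zălinescu [19]; related range theorems are in [21]. Since $\gamma$ can be replaced by $\gamma-f$, it is enough to find a zero of $A+\partial\gamma$. On $X\times X^*$ consider the Fitzpatrick function [9]
$$\Phi(x,u)=\sup_{y\in X}\big(\langle Ay,x\rangle+\langle u,y\rangle-\langle Ay,y\rangle\big)$$
and the function $\Psi(x,u)=\gamma(x)+\gamma^*(-u)$. We have
$$\Phi(x,u)\ge\langle u,x\rangle,\qquad\Phi(x,Ax)=\langle Ax,x\rangle,\qquad\Psi(x,u)\ge-\langle u,x\rangle.$$
Thus $\Phi$ and $\Psi$ are proper, convex and lower semicontinuous, and $\Phi+\Psi\ge0$. Since $\gamma^*$ is finite everywhere, $\operatorname{dom}\Phi-\operatorname{dom}\Psi=X\times X^*$. Under these conditions the Attouch–Brézis theorem [1] gives $(v,z)\in X^*\times X^{**}$ with
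$$\Phi^*(v,z)+\Psi^*(-v,-z)\le0.$$

Here $\Psi^*(-v,-z)=\gamma^*(-v)+\gamma^{**}(z)$, and $\Phi^*(v,z)\ge\langle v,y\rangle+\langle z,Ay\rangle-\langle Ay,y\rangle$ for all $y$. Therefore
$$0\le\gamma^*(-v)+\gamma^{**}(z)+\langle z,v\rangle\le\langle z-y,v-Ay\rangle,\quad\forall y\in X.$$
By (ii), $z\in X$ and $v=Az$. The choice $y=z$ now gives $\gamma^*(-Az)+\gamma(z)+\langle Az,z\rangle=0$, that is, $-Az\in\partial\gamma(z)$. ∎

**COROLLARY 2.1.** *Every monotone homeomorphism $A$ of $X$ onto $X^*$ is universally solvable.*

*Proof.* Let $(z,v)$ be related to $A$ and let $w\in X^*$. Put $y=A^{-1}(v-tw)$ in (2.1), divide by $t>0$ and let $t\downarrow0$. We get $\langle z-A^{-1}v,w\rangle\ge0$. Hence $z=A^{-1}v\in X$. ∎

Now let $A$ be linear. Put $a(x,y)=\langle Ax,y\rangle$ and define $A^t:X\to X^*$ by $\langle A^ty,x\rangle=a(x,y)$. The operators $\bar A=(A^t)^*$ and $A^*$ map $X^{**}$ into $X^*$, and they extend $A$ and $A^t$, respectively.

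**DEFINITION 2.2.** The *defect* of $A$ is the quadratic form
$$\delta_A(z)=\langle z,A^*z-\bar Az\rangle,\qquad z\in X^{**}.$$

If a net $(x_i)\subset X$ converges weak\* to $z$, then
$$\delta_A(z)=\lim_j\lim_i\big(a(x_j,x_i)-a(x_i,x_j)\big).\tag{2.3}$$
The operator $S=A^*-\bar A$ satisfies $\langle z,Sx\rangle=-\langle Sz,x\rangle$ for $x\in X$. Hence $\delta_A(z+x)=\delta_A(z)$, so $\delta_A$ is a quadratic form on $X^{**}/X$. Its nonnegativity appears in Bauschke and Borwein's study of operators of dense type [2]. Universal solvability corresponds to strict positivity.

**THEOREM 2.2.** *A linear monotone operator $A:X\to X^*$ is universally solvable if and only if $\delta_A(z)>0$ for every $z\in X^{**}\setminus X$.*

*Proof.* The symmetric part of $a$ is a semi-inner product. So there are a Hilbert space $H$ and an operator $R:X\to H$ with $A+A^t=2R^*R$. Fix $z\in X^{**}$ and put $h=R^{**}z\in H$. Taking adjoints gives $A^*z+\bar Az=2R^*h$, and therefore $\langle z,\bar Az\rangle=|h|^2-\frac12\delta_A(z)$. For $w\in X^*$ and $y\in X$ we obtain
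$$\langle z-y,\ \bar Az+w-Ay\rangle=|h-Ry|^2+\langle z-y,w\rangle-\tfrac12\delta_A(z).\tag{2.4}$$

If $\delta_A(z)\le0$, this shows that $(z,\bar Az)$ is related to $A$.

Suppose that $\delta_A(z)>0$. For every $w$, the point $(h,\langle z,w\rangle)$ lies in the weak closure of the subspace $\{(Ry,\langle w,y\rangle):y\in X\}$ of $H\times\mathbb R$, hence in its norm closure. So (2.4) is negative for some $y$, and no pair $(z,v)$ is related to $A$. The assertion follows from Theorem 2.1. ∎

**COROLLARY 2.2.** *Let $A:X\to X^*$ be linear, monotone and universally solvable. Then every closed subspace on which $a$ is symmetric is reflexive. Every infinite dimensional closed subspace of $X$ contains an infinite dimensional reflexive subspace.*

*Proof.* If $a$ is symmetric on $Y$, then (2.3) shows that $\delta_A$ vanishes on $Y^{**}\subset X^{**}$. Hence $Y^{**}=Y^{**}\cap X=Y$.

In any infinite dimensional subspace we can successively choose linearly independent vectors $e_n$ satisfying the finitely many linear conditions $a(e_m,e_n)=a(e_n,e_m)$, $m<n$. The form $a$ is symmetric on their closed span. ∎

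**REMARK 2.1.** Let $X$ be nonreflexive and let $T:X^*\to X$ be continuous and monotone. If $\varphi\in X^{***}$ is nonzero and vanishes on $X$, then $\varphi\notin X^*$ and $(\varphi,T0)$ is related to $T$. By Lemma 2.1, for every $y\in X\setminus\{T0\}$ the variational inequality of $T-y$ is unsolvable on some nonempty, norm closed, bounded, convex subset of $X^*$. Thus weak\* closedness is essential in Theorem 1.1, and closedness must be understood in this sense in [8, Example 3.1]. It is the *inverse* of such a mapping that can do without compactness, as in Corollary 2.1.

## 3. Monotone mappings into the predual and the quotient $X^{**}/X$

Let $X^\perp\subset X^{***}$ be the annihilator of $X$. It is isometric to $(X^{**}/X)^*$, and $X^{***}=X^*\oplus X^\perp$, where the projection onto $X^*$ is restriction to $X$. We call a space *$c$-Hilbertian* if it has an inner product norm with $|x|\le\|x\|\le c|x|$. A Banach space is $c$-Hilbertian if and only if its dual is.

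**LEMMA 3.1.** *Let $T:X^*\to X$ be linear and monotone. There are a Hilbert space $H$ and an operator $Q:X^\perp\to H$ such that $\|Q\|^2\le\|T\|$ and, for all $\varphi,\psi\in X^\perp$,*
$$\langle\psi,T^{**}\varphi\rangle=2(Q\varphi,Q\psi),\qquad\|T^{**}\varphi\|\le2\|T\|^{1/2}|Q\varphi|.\tag{3.1}$$
*If also $\|Tu\|\ge m\|u\|$ for all $u$, with $m>0$, then $X^\perp$ is $(2\|T\|/m)$-Hilbertian.*

*Proof.* There are a Hilbert space $H$ and an operator $R:X^*\to H$ with $\|R\|^2\le\|T\|$ and
$$\langle v,Tu\rangle+\langle u,Tv\rangle=2(Ru,Rv),\quad\forall u,v\in X^*.$$
Let $u$ converge weak\* in $X^{***}$ to $\varphi\in X^\perp$. Since $Tv\in X$, the second term on the left tends to $0$. Hence $T^{**}\varphi=2R^*R^{**}\varphi$, and (3.1) holds with $Q=R^{**}|_{X^\perp}$.

A lower bound for $T$ passes to $T^{**}$. In that case
$$m\|\varphi\|\le2\|T\|^{1/2}|Q\varphi|\le2\|T\|\,\|\varphi\|.\qquad∎$$

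**THEOREM 3.1.** *Let $A$ be a linear monotone operator from $X$ onto $X^*$. Then $A$ is a universally solvable isomorphism, and*
$$X^{**}=X\oplus Z,$$
*where $Z$ is isomorphic to a Hilbert space. Moreover, $\delta_A^{1/2}$ is an equivalent Hilbert norm on $X^{**}/X$.*

*Proof.* If $Ax=0$, then $a(x,x)=0$. The Cauchy–Schwarz inequality for the symmetric part of $a$ gives $(A+A^t)x=0$. Thus $\langle Ay,x\rangle=0$ for all $y$, and $x=0$ by surjectivity. So $A$ is an isomorphism, and Corollary 2.1 applies.

Let $T=A^{-1}$. The isomorphism $T^{**}$ carries $X^*\oplus X^\perp$ onto $X\oplus Z$, where $Z=T^{**}X^\perp$. By Lemma 3.1, $Z$ is isomorphic to a Hilbert space.

If $z=T^{**}\varphi$ with $\varphi\in X^\perp$, then $A^{**}z=\varphi$ and $\bar Az=\varphi|_X=0$. Hence
$$\delta_A(z)=\langle A^{**}z,z\rangle=\langle\varphi,T^{**}\varphi\rangle=2|Q\varphi|^2,$$
which is equivalent to $\|z\|^2$ on $Z$. ∎

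A form of this conclusion holds for every linear operator in the setting of [8]. We use the interpolation construction behind the factorization of weakly compact operators through reflexive spaces [7], at the middle exponent.

**THEOREM 3.2.** *Every linear monotone operator $T:X^*\to X$ factors through a Banach space $E$ for which $E^{**}/E$ is isomorphic to a Hilbert space.*

*Proof.* For $n\ge0$, let $V_n$ and $X_n$ be the spaces $X^*$ and $X$ with the equivalent norms
$$\|u\|_n=\max\{2^{-n}\|u\|,\,2^n\|Tu\|\},\qquad|x|_n=\inf_{u\in X^*}\big(2^{-n}\|u\|+2^n\|x-Tu\|\big).$$
Let $\mathcal V$ and $\mathcal X$ be their $\ell^2$-sums, and let $E\subset\mathcal X$ be the closed subspace of constant sequences. Since $|Tu|_k\le2^{-|n-k|}\|u\|_n$, the formula
$$M(u_n)_n=(x,x,\dots),\qquad x=\sum_nTu_n,$$
defines a bounded operator $M:\mathcal V\to E$. The operator $T$ is the composition of $u\mapsto M(u,0,0,\dots)$ with a coordinate map $E\to X$.

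The operator $M$ is onto. Indeed, for $(x,x,\dots)\in E$ choose $v_n$ with $2^{-n}\|v_n\|+2^n\|x-Tv_n\|\le2|x|_n$. Put $u_0=v_0$ and $u_n=v_n-v_{n-1}$ for $n\ge1$. Then $\|u_n\|_n\le2|x|_n+4|x|_{n-1}$ for $n\ge1$, and $\sum_nTu_n=x$.

Take $Q$ from Lemma 3.1. Suppose that finitely many $\chi_n\in X^\perp$ satisfy
$$\|\chi_n\|\le2^{n+1}c_n,\qquad2|(Q\chi_n,Q\psi)|\le2^{-n}c_n\|\psi\|,\quad\forall\psi\in X^\perp.\tag{3.2}$$
Applying the second inequality to the larger index gives $|(Q\chi_n,Q\chi_k)|\le2^{-|n-k|}c_nc_k$. Hence
$$\Big|\sum_nQ\chi_n\Big|^2\le3\sum_nc_n^2.\tag{3.3}$$
We will use this estimate twice.

First let $w=(w_n)\in\mathcal V^{**}$ be finitely supported, and let $\varphi_n$ be the component of $w_n\in X^{***}$ in $X^\perp$. The norm of $w_n$ in $V_n^{**}$ is
$$c_n=\max\{2^{-n}\|w_n\|,\,2^n\|T^{**}w_n\|\}.$$
We have $\|\varphi_n\|\le2\|w_n\|$ and $T^{**}w_n-T^{**}\varphi_n\in X$. So, by (3.1), the $\varphi_n$ satisfy (3.2). It follows that $\alpha(w)=\sum_nQ\varphi_n$ extends to a bounded operator $\alpha:\mathcal V^{**}\to H$.

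Next, the annihilator of $\mathcal X$ in $\mathcal X^{***}$ consists of the sequences $(\psi_k)\subset X^\perp$ with $\sum_kd_k^2<\infty$, where
$$d_k=\max\{2^{-k}\|\psi_k\|,\,2^k\|T^{***}\psi_k\|\}$$
is the norm of $\psi_k$ in $X_k^{***}$. By (3.1), the $\psi_k$ satisfy (3.2) with the constants $d_k$. For finitely supported $(\psi_k)$, (3.3) gives
$$\big|\langle(\psi_k),M^{**}w\rangle\big|=2\Big|\Big(\alpha(w),\sum_kQ\psi_k\Big)\Big|\le2\sqrt3\,|\alpha(w)|\Big(\sum_kd_k^2\Big)^{1/2}.$$
By density, $\operatorname{dist}(M^{**}w,\mathcal X)\le2\sqrt3\,|\alpha(w)|$ for all $w\in\mathcal V^{**}$.

For $\zeta\in E^{**}$ and $\xi\in\mathcal X$ we have $\operatorname{dist}(\xi,E)\le\|\zeta-\xi\|$, because $\zeta$ annihilates every functional vanishing on $E$. Hence $\operatorname{dist}(\zeta,E)\le2\operatorname{dist}(\zeta,\mathcal X)$. The surjection $w\mapsto M^{**}w+E$ onto $E^{**}/E$ is therefore bounded by $4\sqrt3\,|\alpha(w)|$. So $E^{**}/E$ is isomorphic to a quotient of the Hilbert space $\overline{\alpha(\mathcal V^{**})}$. ∎

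To pass to nonlinear mappings we use linearization by differentiation, as in [11]. We recall the theorem of Aronszajn, Christensen and Mankiewicz.

**THEOREM 3.3.** [5, Theorem 6.42] *A Lipschitz mapping from a nonempty open subset of a separable Banach space into a Banach space with the Radon–Nikodým property is Gâteaux differentiable at some point.*

Separable dual spaces, and all Banach spaces that embed isomorphically into them, have the Radon–Nikodým property [5, Chapter 5]. We assume neither separability nor this property. The next lemma will supply subspaces that have both.

**LEMMA 3.2.** *Let $B=\{u\in X^*:\|u\|\le r\}$. Let $T:B\to X$ be continuous and monotone, with $T0=0$ and $\|Tu\|\ge m\|u\|$. Let $0<2\rho<mr$, and let $K$ be a nonempty, closed, convex subset of $\{x\in X:\|x\|\le\rho\}$. Then for every $f\in X^*$ there is $u\in B$ such that*
$$Tu\in K,\qquad\langle f-u,Tu\rangle=\sup_{y\in K}\langle f-u,y\rangle.$$

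*Proof.* The function $s(w)=\sup_{y\in K}\langle w,y\rangle$ is sublinear, $\rho$-Lipschitz and weak\* lower semicontinuous. We apply Theorem 1.1 to the mapping $(u,t)\mapsto(Tu,1)\in X\times\mathbb R$ on the weak\* compact convex set
$$\{(u,t):u\in B,\ s(f-u)\le t\le\rho(\|f\|+r)\}.$$
We obtain $u\in B$ such that
$$\langle v-u,Tu\rangle+s(f-v)-s(f-u)\ge0,\quad\forall v\in B.\tag{3.4}$$
Since $\langle u,Tu\rangle\ge0$, this gives $-\langle v,Tu\rangle\le2\rho r$ on $B$. Hence $\|Tu\|\le2\rho$ and $\|u\|<r$.

The left side of (3.4) is convex in $v$ and vanishes at the interior point $u$. So (3.4) holds for all $v\in X^*$. Taking $v=u-w$ gives $\langle w,Tu\rangle\le s(w)$ for all $w$, which means that $Tu\in K$. Taking $v=f$ gives the second assertion. ∎

**THEOREM 3.4.** *Let $U\subset X^*$ be nonempty and open, let $0<m\le L$, and let $T:U\to X$ be a monotone mapping with*
$$m\|u-v\|\le\|Tu-Tv\|\le L\|u-v\|,\quad\forall u,v\in U.$$
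*Then $X^{**}/X$ is $(2L/m)$-Hilbertian.*

*Proof.* After translations and a restriction, we may assume that $T$ is defined on the ball $B$ of Lemma 3.2 and that $T0=0$. Put $\rho=mr/4$, and write $B_Y$ for the closed unit ball of a space $Y$. Applied to singletons, Lemma 3.2 shows that $T^{-1}$ is defined on $\rho B_X$.

Fix $\varepsilon\in(0,1)$ and a finite dimensional subspace $F\subset X^\perp$. Choose a finite dimensional $G\subset X^{**}$ with $\|\varphi|_G\|\ge(1-\varepsilon)\|\varphi\|$ for all $\varphi\in F$.

*Step 1: separable subspaces.* We construct increasing sequences of closed separable subspaces $Y_k\subset X$ and $V_k\subset X^*$, starting from $Y_0=\{0\}$ and $V_0=\{0\}$. As each $Y_k$ is defined, we fix a dense sequence $(y_{k,i})_i$ in it.

Given $Y_k$ and $V_k$, the principle of local reflexivity [13] provides a linear map $J_k:F\to X^*$ with $\|J_k\|\le1+\varepsilon$ and
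$$\langle z,J_k\varphi\rangle=\langle\varphi,z\rangle,\quad\forall\varphi\in F,\ \forall z\in G+\operatorname{span}\{y_{j,i}:i,j\le k\}.\tag{3.5}$$
Let $V_{k+1}$ be the closed span of $V_k$, $J_kF$ and $T^{-1}(\rho B_{Y_k})$. Let $Y_{k+1}$ be the closed span of $Y_k$, $T(B\cap V_{k+1})$ and a countable subset of $B_X$ that norms $V_{k+1}$.

Let $Y$ and $V$ be the closures of the two unions. By continuity,
$$T(B\cap V)\subset Y,\qquad T^{-1}(\rho B_Y)\subset V.$$
Moreover, the restriction map $V\to Y^*$ is an isometry.

*Step 2: this isometry is onto.* Let $f\in X^*$ with $2L\|f\|<\rho$. Lemma 3.2 with $K=\rho B_Y$ gives $u$ with $Tu\in\rho B_Y$. Then $u\in V$, and
$$\rho\,\|(f-u)|_Y\|=\langle f-u,Tu\rangle\le\langle f,Tu\rangle\le\rho\|f\|.\tag{3.6}$$
Hence $\|u\|=\|u|_Y\|\le2\|f\|$, and so $\|Tu\|<\rho$. The equality in (3.6) now forces $(f-u)|_Y=0$. By scaling and the Hahn–Banach theorem, we may identify $V$ with $Y^*$.

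*Step 3: linearization.* The space $V$ is a separable dual. By Theorem 3.3, $T^{-1}:\rho B_Y\to V$ has a Gâteaux derivative at some interior point. This derivative embeds $Y$ isomorphically into $V$, so $Y$ has the Radon–Nikodým property.

A second application of Theorem 3.3 gives a Gâteaux derivative $D:Y^*\to Y$ of $T|_{B\cap V}$. It is linear and monotone, and $m\|u\|\le\|Du\|\le L\|u\|$. By Lemma 3.1, the annihilator $Y^\perp\subset Y^{***}=V^{**}$ is $(2L/m)$-Hilbertian.

*Step 4: return to $X$.* For $\varphi\in F$, let $J\varphi\in V^{**}$ be the weak\* limit of $(J_k\varphi)$ along a fixed free ultrafilter. By (3.5), $J\varphi$ vanishes on $Y$, and $\langle J\varphi,z|_V\rangle=\langle\varphi,z\rangle$ for $z\in G$. Thus $J$ maps $F$ linearly into $Y^\perp$, with
$$(1-\varepsilon)\|\varphi\|\le\|J\varphi\|\le(1+\varepsilon)\|\varphi\|.$$
So $F$ is $\frac{2L}{m}\cdot\frac{1+\varepsilon}{1-\varepsilon}$-Hilbertian. We take the limit of the corresponding inner products along an ultrafilter as $F$ increases and $\varepsilon\downarrow0$. It follows that $X^\perp$, and hence $X^{**}/X$, is $(2L/m)$-Hilbertian. ∎

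## 4. Universally solvable operators on nonreflexive spaces

For finitely supported sequences $x=(x_n)_{n\ge1}$ and $y=(y_n)_{n\ge1}$ in an inner product space, put
$$a(x,y)=\sum_n(x_n-x_{n+1},\,y_n).\tag{4.1}$$
Then
$$a(x,x)=\tfrac12|x_1|^2+\tfrac12\sum_n|x_n-x_{n+1}|^2.\tag{4.2}$$
The inverse of this difference operator is a triangular matrix of the kind used by Gossez [10], and unbounded differentiation operators serve as examples in [3]. We need norms for which (4.1) is bounded.

In the scalar case, the space in the next proof is one of the interpolation spaces studied by Pisier and Xu [17]. Its duality is a standard interpolation computation. What matters here is that the duality is implemented by a monotone operator.

**THEOREM 4.1.** *For every Hilbert space $H$ there are a Banach space $X$, with $X^{**}/X$ isomorphic to $H$, and a linear isomorphism $A$ of $X$ onto $X^*$ such that $\langle Ax,x\rangle>0$ for $x\ne0$. For this operator, (VI) has exactly one solution for every nonempty, closed, bounded, convex $K\subset X$ and every $f\in X^*$.*

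*Proof.* Let $X_0=c_0(H)$. Let $X_1$ be the space of those $x\in X_0$ for which the norm $\sum_n|x_n-x_{n+1}|$ is finite. We define $X$ as the real interpolation space
$$X=(X_0,X_1)_{1/2,2}=(X_1,X_0)_{1/2,2}.$$
Finitely supported sequences are dense in $X_0$, $X_1$ and $X$.

Under the pairing $\sum_n(u_n,x_n)$, the dual $X_0^*$ is $\ell^1(H)$. Summation by parts identifies $X_1^*$ with the space of sequences having bounded partial sums, normed by the supremum of those sums. The closure $W$ of $\ell^1(H)$ in $X_1^*$ consists of the sequences whose partial sums converge.

The dual of a $(1/2,2)$-interpolation space of a couple with dense intersection is the $(1/2,2)$-interpolation space of the dual couple [6, Theorem 3.7.1]. Also, an endpoint may be replaced by the closure in it of the intersection [6, Theorem 3.4.2]. Hence
$$X^*=(X_0^*,X_1^*)_{1/2,2}=(\ell^1(H),W)_{1/2,2}$$
with equivalent norms.

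The map $Ax=(x_n-x_{n+1})_n$ is an isomorphism of $X_1$ onto $\ell^1(H)$ and of $X_0$ onto $W$. In both cases its inverse is $u\mapsto(\sum_{k\ge n}u_k)_n$. By interpolation, $A$ is an isomorphism of $X$ onto $X^*$, and its bilinear form extends (4.1). By density and Fatou's lemma, $\langle Ax,x\rangle$ is at least the right side of (4.2), which is positive for $x\ne0$. This gives the uniqueness of solutions of (VI), and Corollary 2.1 gives their existence.

It remains to compute $X^{**}/X$. The isomorphism $A^*:X^{**}\to X^*$ extends $A^t$, so $X^{**}/X\cong X^*/A^tX$. Summation by parts gives $A^t=-A\sigma$, where $\sigma x=(0,x_1,x_2,\dots)$. The right and left shifts are bounded on $X_0$ and $X_1$, hence on $X$. Therefore $\sigma X=\{x\in X:x_1=0\}$, and
$$X^{**}/X\cong X^*/A\sigma X\cong X/\sigma X\cong H.\qquad∎$$

Theorems 3.1, 3.4 and 4.1 together give the result announced in the introduction.

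**COROLLARY 4.1.** *For a Banach space $Z$ the following are equivalent:*

(i) *$Z$ is isomorphic to a Hilbert space.*

(ii) *$Z\cong X^{**}/X$ for some Banach space $X$ admitting a linear monotone operator onto $X^*$.*

(iii) *$Z\cong X^{**}/X$ for some Banach space $X$ admitting a monotone bi-Lipschitz mapping from a nonempty open subset of $X^*$ into $X$.*

Every separable Banach space has the form $X^{**}/X$, by the James–Lindenstrauss theorem [14]. Using the $p$-variation version of Bellenot's construction [4], we show that universal solvability alone excludes none of these quotients.

**THEOREM 4.2.** *For every separable Banach space $Z$ there are a separable Banach space $X$ with $X^{**}/X\cong Z$ and a universally solvable linear monotone operator $A:X\to X^*$.*

*Proof.* We may assume that $Z\ne\{0\}$. Fix $1<p<2$ and nonzero finite dimensional subspaces $Z_1\subset Z_2\subset\cdots$ with dense union in $Z$. Let $W$ be the Banach space of sequences with $x_n\in Z_n$ and finite norm
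$$\|x\|=\sup_n\|x_n\|+\sup_{n_0<\dots<n_k}\Big(\sum_{i=1}^k\|x_{n_i}-x_{n_{i-1}}\|^p\Big)^{1/p}.$$
Every $x\in W$ has a limit $\lambda x\in Z$. The operator $\lambda$ is onto, since each element of $Z$ is the limit of a sequence $x_n\in Z_n$ with $\sum_n\|x_{n+1}-x_n\|<\infty$. Let $X=\ker\lambda$.

The truncations $P_nx=(x_1,\dots,x_n,0,\dots)$ have norm at most $2$ on $W$. The $p$-variation of the tails of any $x\in W$ tends to $0$, because its $p$th power is superadditive. Hence $P_nx\to x$ for $x\in X$, so the spaces $Z_n$ form a finite dimensional decomposition of $X$.

Let $b_1,\dots,b_k$ be successive blocks of norm at most $1$, and partition $\mathbb N$ into $k$ intervals containing their supports. In a variation sum for $b_1+\dots+b_k$, the increments within one interval contribute at most $1$. There are at most $k-1$ other increments, and each contributes at most $2^p$. Thus
$$\|b_1+\dots+b_k\|\le1+\big((1+2^p)k\big)^{1/p}=o(k).$$
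Applying this to subsequences shows that bounded block sequences are weakly null, so the decomposition is shrinking. For a shrinking decomposition, $X^{**}$ is the space of sequences $z$ with $\sup_n\|P_nz\|<\infty$, and $P_nz\to z$ weak\* [15, Proposition 1.b.2 and Section 1.g]. Hence $X^{**}=W$ and $X^{**}/X\cong Z$.

Choose norm one functionals $\zeta_k^*$ separating the points of $Z$, and define an inner product on $Z$ by
$$(\zeta,\eta)=\sum_k2^{-k}\zeta_k^*(\zeta)\,\zeta_k^*(\eta).$$
Since $p<2$, Young's inequality [22] gives
$$\Big|\sum_n(\alpha_n-\alpha_{n+1})\beta_n\Big|\le C_p\|\alpha\|\,\|\beta\|$$
for finitely supported real sequences, with the scalar version of the norm above. Applying it to each $\zeta_k^*$, we see that (4.1) extends to a bounded bilinear form on $X$. The associated operator $A$ is monotone by (4.2).

For $z\in W$ and $n>m$, a direct computation gives
$$a(P_mz,P_nz)-a(P_nz,P_mz)=(z_{m+1},z_m).$$
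By (2.3), $\delta_A(z)=(\lambda z,\lambda z)$, which is positive for $z\notin X$. Theorem 2.2 completes the proof. ∎

**REMARK 4.1.** For $Z=\mathbb R$, Theorem 4.2 gives universally solvable operators on the James spaces $J_p$, $1<p<2$. In all the nonreflexive examples of this section, $A$ and $A^t$ have the same quadratic form on $X$, while $\delta_{A^t}=-\delta_A$. So $A$ is universally solvable and $A^t$ is not. Outside reflexive spaces, no condition on $\langle Ax,x\rangle$ alone can therefore characterize universal solvability.

## References

1. Attouch, H. and Brézis, H. (1986), Duality for the sum of convex functions in general Banach spaces, in *Aspects of Mathematics and its Applications*, North-Holland, Amsterdam, 125–133.
2. Bauschke, H. H. and Borwein, J. M. (1999), Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators, *Pacific J. Math.* **189**, 1–20.
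3. Bauschke, H. H. and Simons, S. (1999), Stronger maximal monotonicity properties of linear operators, *Bull. Austral. Math. Soc.* **60**, 163–174.
4. Bellenot, S. F. (1982), The J-sum of Banach spaces, *J. Funct. Anal.* **48**, 95–106.
5. Benyamini, Y. and Lindenstrauss, J. (2000), *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence.
6. Bergh, J. and Löfström, J. (1976), *Interpolation Spaces. An Introduction*, Springer, Berlin.
7. Davis, W. J., Figiel, T., Johnson, W. B. and Pełczyński, A. (1974), Factoring weakly compact operators, *J. Funct. Anal.* **17**, 311–327.
8. Domokos, A. and Kolumbán, J. (2002), Variational inequalities with operator solutions, *J. Global Optim.* **23**, 99–110.
9. Fitzpatrick, S. (1988), Representing monotone operators by convex functions, *Proc. Centre Math. Anal. Austral. Nat. Univ.* **20**, 59–65.
10. Gossez, J.-P. (1972), On the range of a coercive maximal monotone operator in a nonreflexive Banach space, *Proc. Amer. Math. Soc.* **35**, 88–92.
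11. Heinrich, S. and Mankiewicz, P. (1982), Applications of ultrapowers to the uniform and Lipschitz classification of Banach spaces, *Studia Math.* **73**, 225–251.
12. James, R. C. (1964), Weakly compact sets, *Trans. Amer. Math. Soc.* **113**, 129–140.
13. Johnson, W. B., Rosenthal, H. P. and Zippin, M. (1971), On bases, finite dimensional decompositions and weaker structures in Banach spaces, *Israel J. Math.* **9**, 488–506.
14. Lindenstrauss, J. (1971), On James's paper "Separable conjugate spaces", *Israel J. Math.* **9**, 279–284.
15. Lindenstrauss, J. and Tzafriri, L. (1977), *Classical Banach Spaces I*, Springer, Berlin.
16. Orihuela, J. and Ruiz Galán, M. (2012), A coercive James's weak compactness theorem and nonlinear variational problems, *Nonlinear Anal.* **75**, 598–611.
17. Pisier, G. and Xu, Q. (1987), Random series in the real interpolation spaces between the spaces $v_p$, in *Geometrical Aspects of Functional Analysis*, Lecture Notes in Math. 1267, Springer, Berlin, 185–209.
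18. Saint Raymond, J. (2013), Weak compactness and variational characterization of the convexity, *Mediterr. J. Math.* **10**, 927–940.
19. Simons, S. and Zălinescu, C. (2004), A new proof for Rockafellar's characterization of maximal monotone operators, *Proc. Amer. Math. Soc.* **132**, 2969–2972.
20. Yannakakis, N. (2010), Stampacchia's property, self-duality and orthogonality relations, arXiv:1008.4958.
21. Yao, L. (2014), Characterizations of ultramaximally monotone operators, arXiv:1401.7428.
22. Young, L. C. (1936), An inequality of the Hölder type, connected with Stieltjes integration, *Acta Math.* **67**, 251–282.
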